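# How Many Trajectories Does a Cluster Need? Exact Trade-offs for Learning Partially Observed Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the error in learning the impulse response of a cluster of linear systems depends on the number $N$ and length $T$ of its trajectories. For systems with $m$ Gaussian inputs, the minimax squared error for all $T$ Markov parameters is $T^{m/(N-m)+o(1)}$ for every fixed $N>m$, and is exponential in $T$ for $N=m$. The benefit of pooling is therefore not a factor $1/N$: each added trajectory lowers the exponent. We also prove two-sided bounds with universal constants for any number $L\le T$ of Markov parameters. For $L=T$, the classical rate holds exactly when $N\gtrsim m\ln T$. For $L\le T/2$, it holds as soon as $N\ge2m+20$, with no logarithmic factor and no truncation error. The proofs rest on the fact that the Schur algorithm is exactly solvable for Gaussian inputs.

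## I. Introduction

A fleet of machines or a cohort of patients may follow only a few distinct dynamics. Rui and Dahleh [1] observed that learning such clusters involves two tasks with different costs. A short record suffices to label a system, and a few long records per cluster can then supply the model. They left open how few and how long these records can be. In particular, they suspected that the cubic dependence of their bound on the number of Markov parameters was not intrinsic, and asked for lower bounds. We answer these questions for systems of unrestricted order.

### A. Model

Each system starts at rest and evolves as
$$x_{t+1}=Ax_t+Bu_t+w^{(1)}_t,\qquad y_t=Cx_t+Du_t+w^{(2)}_t,$$
with $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. Its Markov parameters are $G_0=D$ and $G_j=CA^{j-1}B$. We write $G^{(L)}=[G_0\ \cdots\ G_{L-1}]$.

*Clusters of linear systems.* There are $K$ unknown models. Each generates $N$ unlabeled trajectories $(u_{i,t},y_{i,t})_{0\le t<T}$.

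*Problem statement.* We seek the smallest achievable error in the matrices $G^{(L)}$ of the $K$ models, as a function of $N$, $T$ and $L$. The case $L=T$ matters most when long records are scarce, since it uses the shortest records that can reveal $L$ parameters.

### B. Overview of Contributions

Let
$$H=\sum_{i=T-L+1}^{T}\frac1i .$$
Replacing the input Gram matrix by its mean predicts a normalized squared error of $mH/N$. We call this the classical rate.

- For fixed $N>m$ and $L=T$, we show that the true error is $T^{m/(N-m)+o(1)}$ (Theorem 1). With one input, it is exponential for one trajectory, about $T$ for two, and about $\sqrt T$ for three.
- For all $T$, $L$ and $N\ge2m+20$, we show that the mean error is $\exp(\Theta(mH/N))-1$ (Theorem 2). This gives the number of trajectories needed for any accuracy, up to a universal constant.
- We derive exact finite sample laws for the Toeplitz regression (Theorem 3).
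- We show that the same error is attained without labels (Proposition 4).

### C. Related Work

*1) Latent shared structure.* Mixtures of linear systems are learned in [2], [3] by spectral and moment methods. The cluster-then-pool method of [1] guarantees spectral error $\varepsilon$ when $N(T-L)$ is of order $L^3/\varepsilon^2$, times factors that include a truncation term. Our lower bounds hold even when the labels are given.

*2) Finite sample bounds for system identification.* Single-trajectory bounds for stable systems appear in [4], [5]. When the impulse response is known to have length $L$, least squares is rate optimal for $T\gtrsim L\ln L$ [6].

Closest to our work are [7], [8], whose estimator we use. Tu et al. [7] consider one bounded input, prove the lower bound $H/N$, and nearly attain it with designed inputs and $N\gtrsim T$. Zheng and Li [8] treat Gaussian inputs under the condition $N\ge8mT$, and ask for sharper bounds and minimax lower bounds. For fully observed systems, the role of the number of trajectories is studied in [9], [10].

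*3) Structured random matrices.* The smallest singular value of one rectangular random Toeplitz matrix is studied in [11]. Our matrix instead joins $N$ triangular ones. That extra channels permit exact inverse filtering is classical [12].

We borrow the generalized Schur algorithm [13], Mourtada's relation between minimax risk and leverage [14], and the $\bar\partial$ method from Wolff's proof of the corona theorem [15], [16]. Independent reflection coefficients are familiar for random unitary matrices [17], and such matrices are linked to Gaussian power series in [18]. To our knowledge, the laws in Theorem 3 and the exponent $m/(N-m)$ are new.

## II. Setup

### A. Notation

We write $M'$, $M^*$, $\|M\|$ and $\|M\|_F$ for the transpose, adjoint, spectral norm and Frobenius norm, and $|v|$ for the Euclidean norm. The symbols $c,\lesssim,\asymp$ involve universal constants. The symbol $\lesssim_*$ allows dependence on $m$, $N$ and fixed exponents such as $\varepsilon$ and $q$.

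The Hardy space $\mathcal H^2$ consists of vector power series with $\|f\|^2=\sum_j|f_j|^2<\infty$. The unit disc is $\mathbb D$, and $dA$ is area measure. Circles carry normalized arc length. For $z\in\mathbb D$ we put
$$d=d(z)=(1-|z|^2)^{-1}.$$

### B. Assumptions

Trajectories are independent, and the inputs are i.i.d. $\mathcal N(0,I_m)$. The noise is centered Gaussian and independent of the inputs. Let $v_t$ be its total contribution to $y_t$. We assume that $(v_0,\dots,v_{T-1})$ has covariance at most $\sigma^2I$. For independent white noises of variance at most $\sigma_w^2$, one may take $\sigma^2=\sigma_w^2\big(1+(\sum_{j<T}\|CA^j\|)^2\big)$.

The estimation step assumes nothing else about stability, gain or order.

### C. System Trajectories

Consider $N\ge m$ trajectories of one model. Let $U_i\in\mathbb R^{mT\times T}$ have block $(j,t)$ equal to $u_{i,t-j}$ for $t\ge j$, and zero otherwise. Put $U=[U_1\ \cdots\ U_N]$. Collecting outputs and noise in the same way gives
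$$Y=G^{(T)}U+V,\qquad \widehat G^{(T)}=YU'(UU')^{-1}.\tag{1}$$
The inverse exists almost surely. Let $\widehat G^{(L)}$ consist of the first $L$ blocks of $\widehat G^{(T)}$, and define
$$R=R_N(T,L)=\text{trace of the leading }mL\times mL\text{ block of }(UU')^{-1}.$$

Given $U$, each row of the error has covariance at most $\sigma^2(UU')^{-1}$. Hence
$$\mathbb E\big[\|\widehat G^{(L)}-G^{(L)}\|_F^2\mid U\big]\le\sigma^2pR.\tag{2}$$
For white output noise of variance $\sigma^2$, equality holds for every system.

No estimator does better in the worst case over strictly stable systems. To see this, give $G^{(T)}$ independent $\mathcal N(0,\tau^2)$ entries and set the later parameters to zero. The Bayes risk is the right side of (2) with $UU'$ replaced by $UU'+\sigma^2\tau^{-2}I$, and it increases to $\sigma^2pR$ as $\tau\to\infty$. Thus **the minimax risk is $\sigma^2pR$ given the inputs, and $\sigma^2p\,\mathbb ER$ unconditionally.**

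## III. Algorithm

We keep the two-stage design of [1]. The refinement fits all $T$ parameters, which removes the truncation error.

**Algorithm 1.** The inputs are the trajectories, integers $L_1\le T_1\le T$ and $L\le T$, and a separation $\Delta$.

1. For each trajectory $i$ and each $j<L_1$, compute $\widetilde G_{i,j}=\frac1{T_1-j}\sum_{t=j}^{T_1-1}y_{i,t}u_{i,t-j}'$.
2. Link two trajectories if their matrices $\widetilde G_i^{(L_1)}$ are at Frobenius distance less than $\Delta/2$. Take the connected components as clusters.
3. Compute (1) in each cluster and return $\widehat G^{(L)}$.

A realization can then be obtained with the Ho–Kalman algorithm, as in [1], [4].

## IV. Results

### A. Estimation with Multiple Trajectories

**Theorem 1 (Exact exponent).** *Fix $N>m\ge1$. As $T\to\infty$,*
$$\frac{\ln R_N(T,T)}{\ln T}\to\frac m{N-m},\qquad \frac{\ln\lambda_{\min}(UU')}{\ln T}\to-\frac m{N-m}$$
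*in probability. If $N=m$, then $\liminf_T T^{-1}\ln R_N(T,T)>0$ almost surely.*

**Theorem 2 (Uniform trade-off).** *Let $1\le L\le T$. For every $N\ge m$,*
$$1+\mathbb ER_N(T,L)\ge\prod_{i=T-L+1}^T\Big(1+\frac m{(N+1-m)\,i}\Big).\tag{3}$$
*For every $N\ge2m+20$,*
$$\frac{mH}{2N}\le\ln\big(1+\mathbb ER_N(T,L)\big)\le c\,\frac{mH}N.\tag{4}$$

**Theorem 3 (Exact laws).** *Let $N>m$ and $\beta=m/(N-m)$.*

*(a) The leading $m\times m$ block of $(UU')^{-1}$ is the inverse of a standard Wishart matrix with $m+(N-m)T$ degrees of freedom.*

*(b) The leverage of a sample at time $t$, meaning its diagonal entry in $U'(UU')^{-1}U$, has mean $1-\prod_{i=T-t}^T\frac i{i+\beta}$.*

### B. End-to-end Guarantees

**Proposition 4.** *Suppose the matrices $G^{(L_1)}$ of distinct models are at Frobenius distance at least $\Delta$, and $\mathbb E|y_{i,t}|^2\le\sigma_y^2$ for $t<T_1$. Let $\delta\in(0,1/e)$, $N\ge m$, and*
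$$T_1\ge\max\Big\{2L_1,\ c\,\frac{mL_1\sigma_y^2}{\Delta^2}\ln^2\frac{KN}\delta\Big\}.$$
*Then Algorithm 1 recovers the clusters exactly on an event $\mathcal E$ of probability at least $1-\delta$. For each cluster,*
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\widehat G^{(L)}-G^{(L)}\|_F^2\big]\le\sigma^2p\,\mathbb ER_N(T,L),$$
*and the corresponding bound $\sigma^2pR$ holds conditionally on that cluster's inputs.*

The proof is in Appendix F. Labeling uses only $T_1$ samples per system.

### C. Interpretation of Results

*Trade-offs between $N$ and $T$.* The fewest trajectories that achieve minimax risk $\varepsilon^2$ is
$$N^\star\asymp m\Big(1+\frac H{\ln(1+\varepsilon^2/(\sigma^2p))}\Big).$$
This follows from (4), because $R$ decreases with $N$ and $G_0$ is not identifiable for $N<m$.

If $T\ge2L$, then $H\asymp L/T$, so $\mathbb ER\asymp mL/(NT)$ for all $N\ge2m+20$. The data requirement is linear in $L$. If $L=T\ge2$, then $H\asymp\ln T$, and the classical rate holds within a constant factor if and only if $N\gtrsim m\ln T$.

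Theorem 3(a) explains the role of $N-m$. When the later parameters are unknown, information about $G_0$ accumulates at rate $N-m$ per time step, rather than $N$.

*Bounded gain.* The exponent persists for systems with $\sum_j\|G_j\|_F^2\le g_0^2$. Given $U$, take two rank-one responses $\pm G^{(T)}$ along the weakest eigenvector of $UU'$, with squared norm $\min\{g_0^2,\sigma^2/\lambda_{\min}(UU')\}$. Under white output noise their Kullback–Leibler divergence is at most $2$, so no test separates them reliably. Conversely, one can use the better of (1) and the zero estimate. For fixed $p$ and $N>m$, the conditional minimax risk at $L=T$ is therefore of order
$$\min\{g_0^2,\ \sigma^2T^{m/(N-m)+o(1)}\}.$$

*Scope.* The lower bounds allow the system order to grow with $T$. A known order much smaller than $T$ is additional information that they do not address. Under process noise, our $\sigma^2$ can exceed the per-sample variance used in [1], so the two upper bounds are not comparable in every regime.

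## V. Proofs of Theorems 1–3

Extend the inputs to all $t\ge0$, and define the Gaussian power series
$$X(z)=\sum_{t\ge0}X_tz^t,\qquad X_t=[u_{1,t}\ \cdots\ u_{N,t}]\in\mathbb R^{m\times N}.$$
Assign degree $T-1-t$ to time $t$, and degree $T-1-j$ to parameter $j$. Then $U$ is the map $f\mapsto Xf \bmod z^T$ on polynomials of degree less than $T$. The quadratic form of $(UU')^{-1}$ is
$$F_T(h)=\min\{\|f\|^2: Xf\equiv h \bmod z^T\}.$$
With $e_1,\dots,e_m$ the standard basis,
$$R_N(T,L)=\sum_{s=T-L}^{T-1}\sum_{a=1}^mF_T(z^se_a),\qquad F_T(zh)\le F_T(h)\le F_{T+1}(h).\tag{5}$$

Let $\mathcal S_T=\{f\in\mathcal H^2:Xf\equiv0\bmod z^T\}=\ker U\oplus z^T\mathcal H^2$. For $N>m$, put
$$k=N-m,\qquad\beta=m/k.$$
We use three propositions, proved in the Appendix.

*Structure of the null space.*

**Proposition 5.** *Let $N>m$. There is a real $N\times N$ matrix polynomial $\Theta_T=\sum_{j\le T}\Theta_{T,j}z^j$, unitary on the unit circle, such that $\mathcal S_T=\Theta_T\mathcal H^2$ and*
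$$\mathbb E\sum_{j\le s}\|\Theta_{T,j}\|_F^2=N\prod_{i=s+1}^T\frac i{i+\beta},\qquad0\le s\le T.\tag{6}$$
*Moreover, $F_T(z^{T-1}e)=e'P_{T-1}^{-1}e$ for all $e\in\mathbb R^m$, where $P_{T-1}$ is standard Wishart with $m+kT$ degrees of freedom.*

*Cost of one Markov parameter.* Set $\kappa=1/4$ if $k=1$, and $\kappa=0$ otherwise.

**Proposition 6.** *Fix $N>m$ and $\varepsilon\in(0,1/8)$. There are random variables $\Xi$ and $V_{T,s}$, with $\Xi$ almost surely finite, such that for all $0\le s<T$ and all unit vectors $e$,*
$$F_T(z^se)^{1/2}\le\Xi\,V_{T,s},\qquad\mathbb EV_{T,s}\lesssim_*T^\varepsilon(s+1)^{\kappa-1/2}\Big(\frac T{s+1}\Big)^{\beta/2}.$$

*A bound with universal constants.*

**Proposition 7.** *If $N\ge2m+20$, then $1+\mathbb ER_N(T,L)\lesssim\exp(10mH/N)$.*

### A. Proof of Theorem 3

Part (a) is the last claim of Proposition 5.

Multiplication by $\Theta_T$ is an isometry onto $\mathcal S_T$. The projector onto $\mathcal S_T$ therefore has diagonal block $\sum_{j\le s}\Theta_{T,j}\Theta_{T,j}'$ at degree $s$. On degrees below $T$, this projector is $I-U'(UU')^{-1}U$. Part (b) follows from (6) with $s=T-1-t$, since the trajectories are exchangeable. ∎

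### B. Proof of Theorem 1

Let $N>m$. Since $F_T(e_1)\le1/\lambda_{\min}(UU')\le R_N(T,T)$, it suffices to bound $R$ above and $F_T(e_1)$ below.

*Upper bound.* Grouping (5) into dyadic blocks gives
$$R^{1/2}\le m\,\Xi\sum_{j:\,2^j\le T}2^{j/2}V_{T,2^j-1}.$$
The sum has mean $\lesssim_*T^{\beta/2+\varepsilon}\sum_j2^{j(\kappa-\beta/2)}$. The series converges, because $k=1$ implies $\beta\ge1$. By Markov's inequality, $R\le T^{\beta+3\varepsilon}$ with probability tending to one.

*Lower bound.* Take $\varepsilon<1/20$ and $s=\lceil T^{16\varepsilon}\rceil$. Let $f$ attain $F_T(e_1)$. Set $n_0=s$ and $n_{l+1}=\min\{2n_l,T\}$, stopping at $T$. Let $f^{[n]}$ attain $F_n(z^se_1)$. Then $f^{[s]}=0$, and
$$f^{[n_{l+1}]}-f^{[n_l]}\in\mathcal S_{n_l},\qquad z^sf-f^{[T]}\in\mathcal S_T.$$
By (5), these differences have norms at most $2\|f^{[n_{l+1}]}\|$ and $2\|f\|$, respectively. They sum to $z^sf$.

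Put $\Gamma_n^2=\sum_{j\le s}\|\Theta_{n,j}\|_F^2$. By Cauchy–Schwarz, the coefficient of $z^s$ in any $\psi\in\mathcal S_n$ has norm at most $\Gamma_n\|\psi\|$. The coefficient of $z^s$ in $z^sf$ is $f(0)$, and $X_0f(0)=e_1$. Hence
$$\|X_0\|^{-1}\le2\Gamma_T\|f\|+2\sum_l\Gamma_{n_l}F_{n_{l+1}}(z^se_1)^{1/2}.\tag{7}$$

There are $O(\ln T)$ terms. By (6), Proposition 6 and Markov's inequality, with probability tending to one all the bounds
$$\Gamma_n\le T^\varepsilon(s/n)^{\beta/2},\qquad F_n(z^se_1)^{1/2}\le T^{2\varepsilon}s^{-1/4}(n/s)^{\beta/2}$$
hold for $n\in\{n_l\}$. The sum in (7) is then $\lesssim_*T^{-\varepsilon}\ln T$, which tends to zero. Thus, with probability tending to one,
$$F_T(e_1)^{1/2}=\|f\|\ge\frac{T^{-\varepsilon}(T/s)^{\beta/2}}{4\|X_0\|}.$$
Letting $\varepsilon\downarrow0$ proves both limits.

*The case $N=m$.* Almost surely, $\det X$ has a zero $z_0\in\mathbb D$. Otherwise the circle means of $\ln|\det X|$ would be constant, and those of $\ln(d^{-m/2}|\det X|)$ would tend to $-\infty$. The latter means are bounded in $L^1$, by Lemma 10(a) and Hadamard's inequality. Fatou's lemma shows that this event has probability zero.

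Choose $v\ne0$ with $v^*X(z_0)=0$, and $a$ with $v^*e_a\ne0$. Let $f$ attain $F_T(e_a)$, and write $Xf=e_a+z^T\chi$. Then $|\chi_j|\le\|f\|(\sum_{t\le T+j}\|X_t\|^2)^{1/2}$. Evaluating at $z_0$ and using the law of large numbers gives
$$|v^*e_a|\le\Xi'\sqrt T\,|z_0|^T\|f\|,$$
with $\Xi'$ almost surely finite and independent of $T$. So $F_T(e_a)$ grows exponentially. ∎

### C. Proof of Theorem 2

*Lower bound.* Add an independent trajectory $N+1$. Let $Q\in\mathbb R^{T\times T}$ be its diagonal block in the residual projector of all $N+1$ trajectories. The Woodbury identity gives
$$Q^{-1}=I+U_{N+1}'(UU')^{-1}U_{N+1}.$$
The column of $U_{N+1}$ at time $L-1$ consists of $mL$ independent standard Gaussians followed by zeros. Indexing by degree, with $s=T-L$, we obtain
$$1+\mathbb ER_N(T,L)=\mathbb E(Q^{-1})_{ss}\ge1/\mathbb EQ_{ss}.\tag{8}$$
Theorem 3(b) for $N+1$ trajectories gives (3). The lower bound in (4) follows from $\ln(1+x)\ge x/2$ on $[0,1]$.

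*Upper bound.* If $mH\ge N$, apply Proposition 7. Otherwise, let $\bar L=\max\{L,\lceil T/2\rceil\}$, with harmonic sum $\bar H$. Then $\bar H\ge1/2$, and $\bar H\le1$ if $\bar L>L$.

Put $N_0=\min\{N,\lceil44m\bar H\rceil\}$. We have $N_0\ge2m+20$ and $m\bar H\le N_0$. Proposition 7 therefore gives $\mathbb ER_{N_0}(T,\bar L)\lesssim1$.

Form $g=\lfloor N/N_0\rfloor$ disjoint groups of $N_0$ trajectories, with Gram matrices $\Sigma_l$. Operator convexity of the inverse gives $(UU')^{-1}\preceq g^{-2}\sum_l\Sigma_l^{-1}$. Hence
$$\mathbb ER_N(T,\bar L)\lesssim1/g\lesssim m\bar H/N.$$
By (5), $R_N(T,L)/L$ is nondecreasing in $L$. Since $L\bar H/\bar L\le2H$, we conclude that $\mathbb ER_N(T,L)\lesssim mH/N$. ∎

## References

[1] M. Rui and M. A. Dahleh, "Learning clusters of partially observed linear dynamical systems," arXiv:2507.17638, 2025.

[2] Y. Chen and H. V. Poor, "Learning mixtures of linear dynamical systems," *ICML*, 2022.

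[3] A. Bakshi, A. Liu, A. Moitra, and M. Yau, "Tensor decompositions meet control theory: Learning general mixtures of linear dynamical systems," *ICML*, 2023.

[4] S. Oymak and N. Ozay, "Revisiting Ho–Kalman-based system identification: Robustness and finite-sample analysis," *IEEE Trans. Automat. Control*, 2022.

[5] T. Sarkar, A. Rakhlin, and M. A. Dahleh, "Finite time LTI system identification," *JMLR*, 2021.

[6] B. Djehiche, O. Mazhar, and C. R. Rojas, "Finite impulse response models: A non-asymptotic analysis of the least squares estimator," *Bernoulli*, 2021.

[7] S. Tu, R. Boczar, A. Packard, and B. Recht, "Non-asymptotic analysis of robust control from coarse-grained identification," arXiv:1707.04791, 2017.

[8] Y. Zheng and N. Li, "Non-asymptotic identification of linear dynamical systems using multiple trajectories," arXiv:2009.00739, 2020.

[9] S. Tu, R. Frostig, and M. Soltanolkotabi, "Learning from many trajectories," *JMLR*, 2024.

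[10] Y. Zhou and S. Tu, "CLT-optimal parameter error bounds for linear system identification," arXiv:2604.21270, 2026.

[11] A. Onatski and V. Kargin, "The smallest singular value of large random rectangular Toeplitz and circulant matrices," arXiv:2412.17091, 2024.

[12] M. Miyoshi and Y. Kaneda, "Inverse filtering of room acoustics," *IEEE Trans. Acoust. Speech Signal Process.*, 1988.

[13] T. Kailath and A. H. Sayed, "Displacement structure: Theory and applications," *SIAM Review*, 1995.

[14] J. Mourtada, "Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices," *Ann. Statist.*, 2022.

[15] J. B. Garnett, *Bounded Analytic Functions*, Springer, 2007.

[16] S. Treil and B. D. Wick, "The matrix-valued $H^p$ corona problem in the disk and polydisk," *J. Funct. Anal.*, 2005.

[17] R. Killip and I. Nenciu, "Matrix models for circular ensembles," *Int. Math. Res. Not.*, 2004.

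[18] M. Krishnapur, "From random matrices to random analytic functions," *Ann. Probab.*, 2009.

[19] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

## VI. Appendix

### A. The Schur Recursion

*Proof of Proposition 5.* Let $Z(z)=\operatorname{diag}(zI_m,I_k)$ and $X^{(0)}=X$. Given $X^{(s)}$, let $P_s=X_0^{(s)}X_0^{(s)\prime}$, with lower triangular Cholesky factor $S_s$. Choose an orthogonal matrix $O_s$, as a function of $X_0^{(s)}$, such that $X_0^{(s)}O_s=[S_s\ \ 0]$. Define
$$X^{(s+1)}=z^{-1}X^{(s)}O_sZ,\qquad\Theta_T=(O_0Z)\cdots(O_{T-1}Z).$$
Each $X^{(s)}$ is a power series, and
$$X\Theta_T=z^TX^{(T)}.\tag{9}$$

**The null space.** By (9), $\Theta_sw\in\mathcal S_{s+1}$ if and only if $X_0^{(s)}w(0)=0$. This says exactly that $w\in O_sZ\mathcal H^2$. Induction gives $\mathcal S_T=\Theta_T\mathcal H^2$.

Likewise, the solutions of $Xf\equiv z^{T-1}e \bmod z^T$ are $f=\Theta_{T-1}w$ with $X_0^{(T-1)}w(0)=e$. Their minimum squared norm is $e'P_{T-1}^{-1}e$.

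**The law of the recursion.** We have $X_0^{(s+1)}=[S_s\ \ \xi_{s+1}]$, where $\xi_{s+1}$ consists of the last $k$ columns of $X_1^{(s)}O_s$.

Suppose that, given $(X_0,\xi_1,\dots,\xi_s)$, the coefficients $X_t^{(s)}$ with $t\ge1$ are independent standard Gaussian matrices. Multiplication by $O_s$ preserves this law. The shift then removes the entries $\xi_{s+1}$ and rearranges the others. So the same property holds at step $s+1$.

Consequently, $X_0,\xi_1,\xi_2,\dots$ are independent standard Gaussian matrices, and
$$P_s=X_0X_0'+\sum_{j=1}^s\xi_j\xi_j'$$
is Wishart with $\nu_s=m+(s+1)k$ degrees of freedom.

**Independent rotations.** For $s\ge1$, set $\zeta_s=S_{s-1}^{-1}\xi_s$ and choose
$$O_s=\begin{bmatrix}I&-\zeta_s\\ \zeta_s'&I\end{bmatrix}\begin{bmatrix}(S_s^{-1}S_{s-1})'&0\\0&(I+\zeta_s'\zeta_s)^{-1/2}\end{bmatrix}.$$
This is a function of $\zeta_s$, because $S_{s-1}^{-1}S_s$ is the Cholesky factor of $I+\zeta_s\zeta_s'$.

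Write $[X_0\ \xi_1\ \cdots\ \xi_s]=S_s\Omega_s$. By rotational invariance, $\Omega_s$ is a uniformly distributed matrix with orthonormal rows, independent of $S_s$. The variables $\zeta_1,\dots,\zeta_s$ are unchanged when $[X_0\ \xi_1\cdots\xi_s]$ is multiplied on the left by a lower triangular matrix with positive diagonal. They are therefore functions of $\Omega_s$. Since $\zeta_{s+1}$ depends only on $(S_s,\xi_{s+1})$, the matrices $O_1,O_2,\dots$ are independent.

Let $O_{12}$ and $O_{21}$ be the off-diagonal blocks of $O_s$. The matrix $O_{21}'$ consists of the last $k$ columns of $\Omega_s$. The law of $O_{12}'O_{12}$ is orthogonally invariant, and $\|O_{12}\|_F=\|O_{21}\|_F$. Thus
$$\mathbb EO_{21}'O_{21}=\frac k{\nu_s}I_m,\qquad\mathbb EO_{12}'O_{12}=\frac m{\nu_s}I_k.$$
The symmetry $\zeta_s\mapsto-\zeta_s$ changes the signs of these two blocks and fixes the diagonal blocks.

**Second moments.** The factor $O_0$ cancels in $\Theta_s^*\Theta_s$. With $x=|z|^2$, induction gives
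$$\mathbb E\,\Theta_s(z)^*\Theta_s(z)=N\operatorname{diag}\big(\alpha_s(x)I_m/m,\ \gamma_s(x)I_k/k\big),$$
where $(\alpha_1,\gamma_1)=(\beta x,1)/(1+\beta)$ and
$$\alpha_{s+1}=x\,\frac{(s+\beta)\alpha_s+\beta\gamma_s}{s+1+\beta},\qquad\gamma_{s+1}=\frac{\alpha_s+(s+1)\gamma_s}{s+1+\beta}.\tag{10}$$

For $0\le j\le s$, let $\pi_s(j)=\binom{j+\beta-1}j\big/\binom{s+\beta}s$. The coefficients of $x^j$ in $\alpha_s$ and $\gamma_s$ are $(j/s)\pi_s(j)$ and $(1-j/s)\pi_s(j)$. This follows by induction from (10) and the identities
$$(s+\beta)j+\beta(s-j)=s(j+\beta),\qquad j+(s+1)(s-j)=s(s+1-j).$$
Taking traces and averaging over circles gives $\mathbb E\|\Theta_{T,j}\|_F^2=N\pi_T(j)$. Summing with $\sum_{j\le s}\binom{j+\beta-1}j=\binom{s+\beta}s$ proves (6). ∎

### B. Bounding $\Theta_T$

**Lemma 8.** *For $q\ge1$, $\varepsilon>0$ and $z\in\mathbb D$,*
$$\big(\mathbb E\|\Theta_T(z)\|^q\big)^{1/q}\lesssim_*(1+T/d)^{-\beta/2+\varepsilon}.$$

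*Proof.* Let $\Phi_n=(O_nZ)\cdots(O_{2n-1}Z)$. We first show that $\|\Phi_n(z)\|\to2^{-\beta/2}$ in probability as $n/d\to\infty$.

Run (10) over $s=n,\dots,2n-1$, starting from $(m/N,k/N)$. The result $(\alpha,\gamma)$ satisfies $\mathbb E\|\Phi_n(z)\|_F^2=N(\alpha+\gamma)(x)$. This depends only on $|z|$, so distinct coefficients of $\Phi_n$ are orthogonal in expectation. Hence
$$\mathbb E\|\Phi_n(z)-\Phi_n(0)\|_F^2=N\big(\alpha(x)+\gamma(x)-\gamma(0)\big).$$
After $j$ steps, the first component is at most $x^j+\beta d/n$. Each step increases $\gamma(x)-\gamma(0)$ by at most $1/n$ times that component. The last display is therefore $\lesssim_*d/n$.

Next, $\|\Phi_n(0)\|$ equals the norm of $\prod_{n<s<2n}(I+\zeta_s'\zeta_s)^{-1/2}$. Here $\zeta_s'\zeta_s=\xi_s'P_{s-1}^{-1}\xi_s$, and $P_s/(ks)\to I$ almost surely.

Split $(n,2n)$ into $l$ blocks of equal logarithmic length. On each block, the law of large numbers gives $\sum\zeta_s'\zeta_s\to(\beta\ln2/l)I_k$ in probability. The product over that block is thus
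$$\Big(1-\frac{\beta\ln2}{2l}\Big)I+O(l^{-2})+o(1).$$
Letting $n\to\infty$ and then $l\to\infty$ proves the claimed limit.

Since $\|\Phi_n(z)\|\le1$, its $L^q$ norm is at most $2^{-\beta/2+\varepsilon}$ whenever $n/d$ exceeds a constant. The product $\Theta_T$ contains $\log_2(1+T/d)-O(1)$ such factors with $n$ a power of two. They are independent, and all remaining factors are contractions. ∎

### C. Bounding Determinants

Define
$$J=\det(XX^*)^{1/2},\qquad J_T=\det(X^{(T)}X^{(T)*})^{1/2},\qquad\widehat J=d^{-m/2}J,$$
all evaluated at $z$.

By Appendix A, $\|X_0^{(T)}\|_F^2$ is $\chi^2_{m\nu_T}$, and $X^{(T)}(z)-X_0^{(T)}$ has independent centered Gaussian entries of variance at most $d$. Use $J_T^2\le(\|X^{(T)}(z)\|_F^2/m)^m$ and $\|\chi_n\|_{L^q}\le\sqrt{n+q}$. For $q\ge1$, this gives
$$(\mathbb EJ_T^q)^{1/q}\le\big(cqN(T+d)\big)^{m/2}.\tag{11}$$

**Lemma 9.** *Let $0<|z|<1$ and $J(z)>0$. The product of the $k$ largest singular values of $\Theta_T(z)$ is at least $J/J_T$. For $v\in\ker X(z)$,*
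$$|\Theta_T(z)^{-1}v|\le\|\Theta_T(z)\|^{k-1}\frac{J_T}J\,|v|.$$

*Proof.* By (9), $\Theta_T(z)$ maps $\ker X^{(T)}(z)$ onto $\ker X(z)$. It is block triangular with respect to these kernels and their orthogonal complements.

Again by (9), the block between the complements has determinant of modulus $|z|^{mT}J_T/J$. Since $|\det\Theta_T(z)|=|z|^{mT}$, the $k$ singular values of the block between the kernels have product $J/J_T$. Both claims follow. ∎

Let $\mathcal A=\{z\in\mathbb D:d\,|\operatorname{Im}z|\le1\}$. In this region $X(z)$ can be nearly real, which makes it more likely to be nearly singular.

**Lemma 10.**

*(a) For $k\ge0$ and $0<q<k+1$, $\mathbb E\widehat J^{-q}\lesssim_*1$. For $k\ge2$, $\mathbb E\widehat J^{-1}\le(4/(k-1))^{m/2}$.*

*(b) For $z\notin\mathcal A$ and $0<q<2k+2$, $\mathbb E\widehat J^{-q}\lesssim_*1$.*

*(c) For $k\ge1$ and $2<q<3$, $\mathbb E\widehat J^{-q}\lesssim_*\min\{1,d|\operatorname{Im}z|\}^{2-q}$.*

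*(d) For $k\ge1$, almost surely $\inf_{z\in\mathbb D}d^{9m+4}\widehat J(z)>0$.*

*Proof.* Up to a common phase, the entries of $d^{-1/2}X(z)$ are independent copies of $ag+ib\tilde g$. Here $g,\tilde g$ are independent standard Gaussians, $a^2+b^2=1$, and $a^2-b^2=(1-|z|^2)/|1-z^2|$. Since $|1-z^2|^2=d^{-2}+4(\operatorname{Im}z)^2$,
$$a^2\ge\tfrac12,\qquad b\ge ab=\frac{|\operatorname{Im}z|}{|1-z^2|}\ge\frac{\min\{1,d|\operatorname{Im}z|\}}{\sqrt5}.$$

The quantity $\widehat J$ is the product of the distances of the rows of $d^{-1/2}X(z)$ to the span of the preceding rows. Given those rows, a distance is the norm of the current row after a complex orthogonal projection $\Pi$ of rank $n\ge k+1$. For every row but the last, $n\ge k+2$.

Regard the projected row as a real Gaussian vector in $\mathbb R^{2n}$. All eigenvalues of its covariance are at least $b^2$. At least $n$ of them are at least $1/4$. Indeed, the contribution of the $g$ variables has the nonzero spectrum of $a^2\operatorname{Re}\Pi$, and $\operatorname{Re}\Pi=(\Pi+\overline\Pi)/2\succeq\Pi/2$.

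So the squared distance stochastically dominates both $\chi_n^2/4$ and $b^2\chi_{2n}^2$. This proves (a) and (b).

For (c), every row but the last contributes a bounded factor, since $n\ge3$. The last squared distance dominates $(g_1^2+g_2^2)/4+b^2g_3^2$. Integrating over $g_1,g_2$ bounds its moment of order $-q/2$ by a constant times $\mathbb E|bg_3|^{2-q}\lesssim_*b^{2-q}$.

For (d), part (c) shows that $\int_{\mathbb D}J^{-5/2}dA<\infty$ almost surely. Also $\sup_t\|X_t\|/(t+1)<\infty$ almost surely, and $J$ is the norm of the vector of $m\times m$ minors of $X$. Thus $J$ has Lipschitz constant at most $\Lambda d^{2m+1}$ within distance $1/(4d)$ of $z$, for some finite random $\Lambda\ge4$.

If $J(z)\le\eta\le1$, then $J\le2\eta$ on a disc of radius $\eta/(\Lambda d^{2m+1})$. Hence
$$\eta^{-1/2}\lesssim\Lambda^2d^{4m+2}\int_{\mathbb D}J^{-5/2}dA.$$
So $d^{8m+4}J$ is bounded below, which implies (d). ∎

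### D. Bounding $F_T$

*Proof of Proposition 6.* Write $\Theta=\Theta_T$ and $h=z^se$. Let $f$ be any polynomial with $Xf\equiv h\bmod z^T$. Then $F_T(h)$ is the squared distance from $f$ to $\Theta\mathcal H^2$. Since $\Theta$ is unitary on the circle,
$$F_T(h)=\sum_{j\ge0}|c_j|^2,\qquad c_j=\frac1{2\pi i}\oint z^j\Theta^{-1}f\,dz.$$

**An integral formula.** By Lemma 10(d), $X^\dagger=X^*(XX^*)^{-1}$ is smooth on $\mathbb D$. Put $g=X^\dagger h$. Then
$$\bar\partial g=(I-X^\dagger X)(\partial X)^*(XX^*)^{-1}h\in\ker X(z).$$
Let $\omega=\Theta^{-1}\bar\partial g$. Lemma 9 and $\|(XX^*)^{-1}\|\le\|X\|^{2m-2}/J^2$ give the pointwise bound
$$|\omega|\le|z|^sW\widehat J^{-3},\qquad W=d^{-3m/2}\|\Theta\|^{k-1}J_T\|\partial X\|\|X\|^{2m-2}.\tag{12}$$

The function $\Theta^{-1}(f-g)$ is bounded near zero. For the component of $f-g$ in $\ker X$, this follows from Lemma 9. The other component is $X^\dagger(Xf-h)=O(|z|^T)$, and $\|\Theta^{-1}\|\le|z|^{-T}$.

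Stokes' theorem on the punctured disc now yields
$$c_j=\frac1{2\pi i}\oint_{|z|=r}z^j\Theta^{-1}g\,dz-\frac1\pi\int_{|z|<r}z^j\omega\,dA.$$
By Lemma 10(a) and Hölder's inequality, $\mathbb E\|X^\dagger\|\le\mathbb E(\|X\|^{m-1}/J)\lesssim_*d^{-1/2}$. The boundary term therefore vanishes almost surely along a fixed sequence $r\uparrow1$, for all $T,s,e,j$ at once. Along this sequence,
$$c_j=-2\lim\int_0^r\rho^{j+1}\widehat\omega_\rho(-j)\,d\rho,\tag{13}$$
where $\widehat\omega_\rho$ denotes the Fourier coefficients of $\omega_\rho(\varphi)=\omega(\rho e^{i\varphi})$.

**Estimating the integral.** For $1\le\ell\le2$, the Hölder and Hausdorff–Young inequalities give, for any function $\phi$ on the circle,
$$\Big(\sum_{j\ge0}r^{2j}|\widehat\phi(-j)|^2\Big)^{1/2}\le d(r)^{1/\ell-1/2}\|\phi\|_{L^\ell}.$$
Use exponent $1$ on $\mathcal A$. Off $\mathcal A$, use $\ell=4/3$ if $k=1$ and $\ell=2$ otherwise. By (13) and Minkowski's inequality,
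$$F_T(h)^{1/2}\le2\int_0^1\Big(d^\kappa\|\omega_r\mathbf 1_{\mathcal A^c}\|_{L^\ell}+d^{1/2}\|\omega_r\mathbf 1_{\mathcal A}\|_{L^1}\Big)r\,dr.\tag{14}$$

Let $\eta=\varepsilon/(9m+4)$. Lemma 10(d) gives $\widehat J^{-3}\le\Xi\,d^\varepsilon\widehat J^{-3+\eta}$ on $\mathbb D$, with $\Xi$ almost surely finite. Define $V_{T,s}$ as the right side of (14) with $|\omega|$ replaced by $r^sd^\varepsilon W\widehat J^{-3+\eta}$.

The moments of $\|X\|$ and $\|\partial X\|$ have scales $d^{1/2}$ and $d^{3/2}$. Combine this with (11), Lemma 8 and the identity $m-(k-1)\beta=\beta$. For every $q\ge1$,
$$(\mathbb EW^q)^{1/q}\lesssim_*\overline W:=d^{1/2}(1+T/d)^{\beta/2+\varepsilon}.$$

Off $\mathcal A$ we have $\ell(3-\eta)<2k+2$. Hölder's inequality and Lemma 10(b) give
$$\mathbb E\|W\widehat J^{-3+\eta}\mathbf 1_{\mathcal A^c}\|_{L^\ell}\lesssim_*\overline W.$$
On $\mathcal A$, choose $q\in(3-\eta,3)$. Hölder's inequality and Lemma 10(c) give
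$$\mathbb E\|W\widehat J^{-3+\eta}\mathbf 1_{\mathcal A}\|_{L^1}\lesssim_*\overline W\int_{\{rd|\sin\varphi|\le1\}}(rd\,|\sin\varphi|)^{2-q}\,d\varphi\lesssim_*\frac{\overline W}{rd}.$$
Therefore
$$\mathbb EV_{T,s}\lesssim_*\int_0^1r^sd^{1/2+\kappa+\varepsilon}(1+T/d)^{\beta/2+\varepsilon}\,dr.$$

Finally, use
$$1+\frac Td\le\frac T{s+1}\Big(1+\frac{s+1}d\Big)\tag{15}$$
and substitute $1-r=x/(s+1)$. The integral converges because $1/2+\kappa+\varepsilon<1$. It is
$$\lesssim_*(s+1)^{\kappa+\varepsilon-1/2}\big(T/(s+1)\big)^{\beta/2+\varepsilon},$$
which is the claimed bound. ∎

### E. Bounding $Q^{-1}$

*Proof of Proposition 7.* In this proof, $X$ and $\Theta_T$ are built from $M=N+1$ trajectories. Thus $k=M-m\ge21$, $M\le2k$, and $\beta=m/k\le2m/N\le1$.

Let $\theta$ be the last row of $\Theta_T$, and let $P_+$ be the projection onto nonnegative frequencies. The matrix $Q$ of (8) satisfies
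$$g'Qg=\|P_+(g\overline\theta)\|^2$$
for real polynomials $g$ of degree less than $T$. We have $|\theta|=1$ on the circle and $|\theta|\le1$ inside. Also $\theta$ has no zeros, since $\Theta_T(z)$ is invertible for $z\ne0$ and $|\theta(0)|^2=Q_{00}>0$.

**A deterministic bound.** Let $h=z^s$ with $s=T-L$, and let $d\mu=\frac2\pi\ln\frac1{|z|}\,dA$. A dot denotes the complex derivative. We claim that
$$(Q^{-1})_{ss}\lesssim1+\int_{\mathbb D}\big(|\dot h|^2+|h|^2|\dot\theta|^2\big)|\theta|^{-8}\,d\mu.\tag{16}$$
The argument is Wolff's, with the weights kept pointwise.

On the circle, write $\bar g\theta=\bar\eta+\psi$, where $\eta=P_+(g\overline\theta)$ and $\psi$ is a polynomial with $\psi(0)=0$. On the disc, define
$$\phi=\langle\psi,\theta\rangle/|\theta|^2,\qquad\Psi=\psi\wedge\theta.$$
On the circle, $|\bar g-\phi|\le|\eta|$ and $|\Psi|\le|\eta|$. Since $\phi(0)=0$, Green's formula gives
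$$|\langle h,g\rangle|\le\|\eta\|+\Big|\int\partial(h\bar\partial\phi)\,d\mu\Big|.$$

Differentiation gives $\bar\partial\phi=\langle\Psi,\dot\theta\wedge\theta\rangle/|\theta|^4$. Hence
$$|\partial(h\bar\partial\phi)|\le\big(|\dot h||\Psi||\dot\theta|+|h||\dot\Psi||\dot\theta|+2|h||\Psi||\dot\theta|^2\big)|\theta|^{-4}.$$
Green's formula also gives $\int|\dot f|^2d\mu\le\|f\|^2$ for every vector polynomial $f$. Apply this to $\Psi$ and to $\Psi\otimes\theta$, whose derivative is $\dot\Psi\otimes\theta+\Psi\otimes\dot\theta$. We obtain
$$\int|\dot\Psi|^2d\mu\le\|\eta\|^2,\qquad\int|\Psi|^2|\dot\theta|^2d\mu\le4\|\eta\|^2.$$
Cauchy–Schwarz proves (16), because $(Q^{-1})_{ss}=\sup_g\langle h,g\rangle^2/\|\eta\|^2$.

**Negative moments of $\theta$.** Fix $z\ne0$. The matrix $d\,\Theta_T(z)\Theta_T(z)^*$ is the reproducing kernel of $\mathcal S_T$ at $z$. Its law is invariant under real orthogonal conjugation, because $XO$ has the same law as $X$ for orthogonal $O$.

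Thus $|\theta(z)|^2$ has the law of $\gamma'\operatorname{Re}(\Theta_T\Theta_T^*)\gamma/|\gamma|^2$, with $\gamma\sim\mathcal N(0,I_M)$ independent. We have $\operatorname{Re}(\Theta_T\Theta_T^*)\succeq\Theta_T\Theta_T^*/2$. Diagonalize the real part, then apply the arithmetic–geometric mean inequality and Lemma 9. It follows that $|\theta(z)|^2$ stochastically dominates
$$\frac k2\Big(\frac J{J_T}\Big)^{2/k}\frac{(\gamma_1^2\cdots\gamma_k^2)^{1/k}}{|\gamma|^2}.$$

Take $q=k/4>4$. The direction of $\gamma$ is independent of its length, so
$$\mathbb E\Big[|\gamma|^{2q}\prod_{j\le k}|\gamma_j|^{-1/2}\Big]=\frac{(\mathbb E|\gamma_1|^{-1/2})^k}{\mathbb E|\gamma|^{-2q}}\le2^kM^q.$$
By (11), Lemma 10(a) and Cauchy–Schwarz,
$$\mathbb E(J_T/J)^{1/2}\le\big(c(1+T/d)\big)^{m/4}.$$
Since $m/4=\beta q$, there is a universal $c_1$ such that $\lambda=c_1(1+T/d)^\beta$ satisfies $\mathbb E(\lambda|\theta|^2)^{-q}\le e^{-q}$. In particular,
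$$\mathbb E|\theta|^{-8}\le\lambda^4,\qquad\mathbb E\big[|\theta|^{-8}\mathbf 1_{\{|\theta|^{-2}>\lambda\}}\big]\le e^{-k/4}\lambda^4.$$

**Integration.** Put $\varrho=T/(s+1)$. By (15), $\lambda^4\lesssim\varrho^{4\beta}(1+(s+1)/d)^4$. Since $|z|^{2s}\le e^{-s/d}$,
$$\int|\dot h|^2\lambda^4d\mu\lesssim\varrho^{4\beta},\qquad\sup_{\mathbb D}|h|^2\lambda^4\lesssim\varrho^{4\beta}.$$
The first bound controls the mean of the $\dot h$ term in (16). The second, together with $\int|\dot\theta|^2d\mu\le1$, controls the $\dot\theta$ term on $\{|\theta|^{-2}\le\lambda\}$.

On the complement, use $|\dot\theta|\le\min\{T,d\}$, which follows from the Bernstein and Schwarz–Pick inequalities. The mean contribution is at most
$$e^{-k/4}\int|h|^2\min\{T,d\}^2\lambda^4\,d\mu\lesssim e^{-k/4}\varrho^{4\beta}(1+\ln\varrho).$$
The logarithm counts the dyadic scales $s+1\le d\le T$, and the other scales contribute a bounded total. Since $e^{-k/4}\lesssim1/k\le\beta$, this contribution is $\lesssim\varrho^{5\beta}$.

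By (8), $1+\mathbb ER\lesssim\varrho^{5\beta}$. The result follows from $\varrho\le e^H$ and $\beta\le2m/N$. ∎

### F. End-to-end Analysis

*Proof of Proposition 4.* The estimate $\widetilde G_{i,j}$ is unbiased. For one output coordinate $y$ and one input coordinate $u$, the Gaussian fourth-moment formula gives
$$\operatorname{Var}\sum_ty_tu_{t-j}=\sum_t\mathbb Ey_t^2+\sum_{t,t'}\mathbb E(y_tu_{t'-j})\,\mathbb E(y_{t'}u_{t-j})\le2\sum_t\mathbb Ey_t^2.$$
The inequality uses Cauchy–Schwarz and Bessel's inequality. Summing over coordinates and over $j<L_1$,
$$\mathbb E\|\widetilde G_i^{(L_1)}-G^{(L_1)}\|_F^2\le4mL_1\sigma_y^2/T_1.$$

A polynomial of degree at most two in Gaussian variables satisfies $\|\cdot\|_{L^q}\le(q-1)\|\cdot\|_{L^2}$ for $q\ge2$ [19, Ch. 5]. Minkowski's inequality extends this to the Frobenius norm. Take $q=1+\ln(KN/\delta)$. By Markov's inequality and a union bound, all $KN$ errors are less than $\Delta/4$ with probability at least $1-\delta$.

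On this event, Step 2 links exactly the pairs from the same model. The output then equals the estimator (1) computed with the true labels, and (2) gives both risk bounds. ∎
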